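# Running Buffers for Tabletop Rearrangement with Parking: Bounds Independent of the Number of Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Feng and Yu showed that rearranging $n$ uniform discs with overhand grasps can require $\Omega(\sqrt n)$ running buffers when all intermediate placements are outside the workspace. We show that if objects may also be parked on the table, the requirement is governed by how full the table is. For identical objects of any fixed shape, labeled or unlabeled, in any workspace filled to at most $1-\varepsilon$ of its capacity, $O(1/\varepsilon)$ running buffers suffice regardless of $n$. This is tight for discs in workspaces with obstacles. For uniform discs at density at most $\pi/\sqrt{12}-\delta$, on tables that are rectangles up to an arbitrarily small positive tolerance, the worst case is $\Theta(1/\delta)$. The lower bound rests on a rigidity estimate for dense disc packings, which we derive from the Helmholtz equation. Finally, we consider fat convex objects of diameter at most one, all of which may differ in shape and size. If they can be packed into a square $1-\varepsilon$ times as wide as a square table, every rearrangement on that table is feasible with one side tray whose size depends only on $\varepsilon$ and the fatness.

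## I. Introduction

A robot that reorders a crowded shelf needs somewhere to put things down, and the storage within its reach is fixed when the system is built. Han et al. [1] studied this task as *tabletop object rearrangement with overhand grasps* (TORO). Gao, Feng and Yu [2] then asked how many external storage places, or *running buffers*, make an entire class of TORO instances feasible. Their answer for $n$ unlabeled uniform cylinders is $\Theta(\sqrt n)$, so no fixed amount of storage is enough.

In that model, an object travels from a start pose to a goal pose, either directly or through an external buffer. A robot can also *park* objects elsewhere on the table, and practical planners do so [3], [4]. It is not evident that parking helps in the worst case. A table well below its capacity may have no vacant spot, and creating one may itself take many buffers.

In this study, we bound the number of running buffers when parking is allowed. We obtain three results.

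First, for identical objects of any fixed shape in any workspace that is at most $(1-\varepsilon)$ full, $O(1/\varepsilon)$ running buffers suffice (Theorem IV.2). The plans are also short. If $k$ objects are misplaced, so that $k$ moves are unavoidable, we use $k+O(\sqrt k/\varepsilon+1/\varepsilon^2)$ moves in the unlabeled setting and $2k+O(\sqrt k/\varepsilon+1/\varepsilon^2)$ in the labeled setting. The buffer bound is tight for discs among obstacles (Proposition IV.1).

Second, for uniform discs at density at most $\pi/\sqrt{12}-\delta$ on nearly rectangular tables, the worst-case number of buffers is $\Theta(1/\delta)$ (Theorem IV.3). The lower bound uses a long rectangle with arbitrarily shallow teeth on one edge. Its interior is unobstructed, so the proof must handle a continuum of intermediate packings, which a dependency graph does not describe.

Third, bounded storage suffices even when no two objects are alike. For fat convex objects of diameter at most one, with no lower bound on their sizes, on a square table with slack $\varepsilon$, a side tray of constant size makes every instance feasible (Theorem V.1).

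**Related work.** Running buffers were introduced in [2] and developed in [3]. The planners in [3], [4] search for parking poses, and [4] simplifies labeled instances by first solving unlabeled ones, an idea we also use. These works do not give a density up to which a plan must exist. With unlimited space, Bereg and Dumitrescu [5] showed that $n+O(n^{2/3})$ moves suffice for unlabeled congruent discs. Halperin et al. [6] minimize the space used by straight-line moves.

For independent sets in graphs, de Berg, Jansen and Mukherjee [7] bound the buffer size by the pathwidth. Kam et al. [8] reconfigure one-dimensional bin packings of small items when there is enough slack. Fejes Tóth, Kuperberg and Kuperberg [9] showed that a packing of less than optimal density can be improved by a bounded local replacement. This is the closest precursor of our first upper bound. A direct replacement of that kind involves order $1/\varepsilon^2$ objects.

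Our algorithms use the shifting technique [10], the cycle lemma [11], the Steinitz lemma [12], and a separation of size scales familiar from approximation schemes for packing [13]. Our lower bound uses Oler's inequality [14], [15], L. Fejes Tóth's estimate of Voronoi cells [16], and one of Lamé's eigenfunctions [17]. Magazinov [18] exploits the near-regularity of small Voronoi cells for a different problem on hard discs.

**Paper organization.** Sec. II gives the model. Sec. III proves the rigidity estimate. Sec. IV establishes the bounds for identical objects, and Sec. V treats objects of different shapes and sizes. Sec. VI discusses what remains open.

## II. Preliminaries

### A. Tabletop Rearrangement with Parking

The *workspace* $\mathcal W$ is a bounded measurable subset of the plane. Each object has a bounded open footprint, and a *pose* places it inside $\mathcal W$ by a rigid motion. An *arrangement* is a set of poses with disjoint footprints. A *move* lifts one object and puts it at any collision-free pose or in an empty external buffer. Moves are reversible. In the labeled setting each object has its own goal pose. In the unlabeled setting the objects are interchangeable.

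**Problem 1 (Running Buffer Minimization with Parking).** Given arrangements $\mathcal A_1$ and $\mathcal A_2$ of $n$ objects, find a sequence of moves from $\mathcal A_1$ to $\mathcal A_2$ that minimizes the largest number of external buffers in simultaneous use.

We denote the minimum by $\mathrm{MRB}^*$.

### B. Slack and Density

We scale identical objects so that each lies in a disc of diameter $1$, whose center is called the center of the object. The area of an object is $a>0$. Uniform discs have diameter $1$.

The *capacity* of $\mathcal W$ is the largest size of an arrangement. An instance has *slack* $\varepsilon\in(0,\frac12]$ if $n$ is at most $1-\varepsilon$ times the capacity. Its *density* is $na/|\mathcal W|$. The hexagonal disc packing has density $\rho^*=\pi/\sqrt{12}$.

A workspace is *$\zeta$-rectangular* if it lies in some rectangle and contains the rectangle obtained by moving each side of that one inward by $\zeta$.

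### C. Two Classical Tools

*Oler's inequality* [14], [15]. Suppose a simple polygon of area $A$ and perimeter $p$ contains $\nu$ points at mutual distance at least $1$, including all its vertices. Then $\nu\le 2A/\sqrt3+p/2+1$.

*Steinitz lemma* [12]. Any vectors $v_1,\dots,v_N\in\mathbb R^d$ of norm at most $\Gamma$, with sum $v$, can be ordered so that $\|v_1+\dots+v_r-(r/N)v\|\le 2d\Gamma$ for all $r$. This holds for every norm.

## III. Structural Analysis of Dense Disc Arrangements

We show that a strip of discs cannot pass from one hexagonal lattice to a shifted copy without losing a number of discs proportional to its height. In this section, a *packing* is a set of centers at mutual distance at least $1$. The symbols $c$, $C$ and $O(\cdot)$ involve only positive absolute constants.

### A. Voronoi Cells and a Flux Identity

A *unit hexagon* is a regular hexagon of inradius $\frac12$, in any orientation.

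**Lemma III.1.** *Let $p$ belong to a discrete set whose points within distance $2$ of $p$ are at mutual distance at least $1-\sigma$, where $0\le\sigma\le\frac17$. Let $V$ be the Voronoi cell of $p$, and put $e=2|V|/\sqrt3-1$. Then $e\ge-2\sigma$, and some unit hexagon $G$ centered at $p$ satisfies $|V\triangle G|\le C(e+3\sigma)$.*

*Proof.* By scaling, it suffices to treat $\sigma=0$. Let $B$ be the disc of radius $1/\sqrt3$ about $p$. The set $V\cap B$ is obtained from $B$ by removing caps of half-angles $\beta_i\le\pi/6$. The caps have disjoint interiors, since no point is closer than $1/\sqrt3$ to three centers. Hence $\sum\beta_i\le\pi$.

A cap has area $A(\beta)=(\beta-\sin\beta\cos\beta)/3$. The ratio $A(\beta)/\beta$ is strictly increasing on $(0,\pi/6]$ and has positive derivative at $\pi/6$. Since $|B|-6A(\pi/6)=\sqrt3/2$, it follows that
$$|V\cap B|-\frac{\sqrt3}2\ \ge\ c\Big(\pi-\sum\beta_i\Big)+c\sum\beta_i\Big(\frac\pi6-\beta_i\Big).$$
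Thus $e\ge0$, and both terms on the right are $O(e)$, as is $|V\setminus B|$.

The caps with $\beta_i\le\pi/12$ therefore have total angle $O(e)$, and the others satisfy $\sum(\pi/6-\beta_i)=O(e)$. If $e$ is below a suitable constant, there are exactly six of the latter, and their directions are equally spaced up to $O(e)$. This gives $G$. For larger $e$, any $G$ works. ∎

Define
$$f(x,y)=\cos\frac{4\pi y}{\sqrt3}+2\cos(2\pi x)\cos\frac{2\pi y}{\sqrt3},\qquad g(x,y)=e^{2\pi ix}\cos\frac{2\pi y}{\sqrt3}.$$
Both functions solve the Helmholtz equation $\Delta u+\frac{16\pi^2}3u=0$.

**Lemma III.2.** *There is a smooth, compactly supported, radial function $\phi$ such that every unit hexagon $G$, with any center $p$ and any orientation, satisfies*
$$\int_G\operatorname{div}\big(\phi(z-p)\nabla g(z)\big)\,dz=0 .$$

*Proof.* The function $f$ is a sum of three cosine waves whose wave vectors have equal length and are $120^\circ$ apart. It is therefore invariant under rotation by $60^\circ$.

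Let $G_0$ be the unit hexagon at the origin with a side on $x=\frac12$. On that side $\partial_xf=0$. Moreover, $f$ is an even entire function of $y$ there, and hence a smooth function of $|z|^2$. By symmetry, $f$ has zero normal derivative on all of $\partial G_0$ and agrees there with a radial function $\phi$ as in the statement.

Carry $f$ to $G$ by a rigid motion and call the result $f_G$. It solves the same equation as $g$, so Green's identity gives
$$\oint_{\partial G}\phi(z-p)\,\partial_ng=\oint_{\partial G}(f_G\,\partial_ng-g\,\partial_nf_G)=0.$$
The divergence theorem finishes the proof. ∎

Because the identity holds in every orientation, we will not need to track rotations or dislocations of the packing.

### B. The Cost of a Shift

Fix an odd integer $m\ge3$. Put $H=m\sqrt3/2$ and $S=\mathbb R\times[0,H]$, and call the two boundary lines of $S$ *walls*. The hexagonal packing with shift $t$ is
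$$L_t=\{(t+i+j/2,\ j\sqrt3/2): i\in\mathbb Z,\ j=0,\dots,m\}.$$
In the coordinate $\xi=x-y/\sqrt3$, it consists of *columns* of $m+1$ points at $\xi\in t+\mathbb Z$.

A packing $P\subset S$ is *complete*, with shifts $t$ and $u$, if it agrees with $L_t$ far to the left and with $L_u$ far to the right. Choose columns $\xi_0<\xi_1$ well inside these two regions, and let $\nu$ count the points with $\xi_0\le\xi\le\xi_1$. The *deficit*
$$D=(m+1)(\xi_1-\xi_0+1)-\nu$$
does not depend on the choice.

**Lemma III.3.** *Every complete packing satisfies $D\ge c\,m\,|e^{2\pi iu}-e^{2\pi it}|$.*

*Proof.* All sums concern the $\nu$ points above.

*Step 1: points near the walls.* Call $p$ *low* if its distance $y_p$ to a wall is less than $\frac12$. Put $y_p=0$ for the other points. Consecutive low points $p,q$ along a wall have a horizontal gap
$$\gamma\ge\max(\sqrt3/2,\ 1-y_p-y_q).$$

Join consecutive low points along each wall. Together with the two columns, these chains bound a simple polygon containing all $\nu$ points. If the chains lay on the walls, Oler's bound would equal $\nu+D$. Each edge $pq$ lowers this bound by
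$$\frac{\gamma(y_p+y_q)}{\sqrt3}-\frac{\sqrt{\gamma^2+(y_p-y_q)^2}-\gamma}2\ \ge\ \frac{y_p+y_q}4 .$$
Hence $\sum y_p\le2D$.

*Step 2: the cells are nearly hexagons.* Project each low point onto its wall, and extend the result to the plane by repeated reflection in the walls. The only pairs now closer than $1$ are consecutive points on a wall or on an image of a wall. Lemma III.1 thus applies to each point $p$, giving $V_p$, $e_p$ and $G_p$, with $\sum\sigma_p=O(D)$.

Give weight $\omega_p=\frac12$ to points on a wall and $\omega_p=1$ to the others, so that $|V_p\cap S|=\omega_p|V_p|$. The sets $V_p\cap S$ tile a region $U$ of area $H(\xi_1-\xi_0+1)$, bounded by the walls and two zigzags of hexagon edges. The gaps on each wall sum to $\xi_1-\xi_0$. These two facts give the identity
$$D=\sum\omega_pe_p+\tfrac12\sum(\gamma-1),$$
where the last sum runs over the gaps on both walls. The negative terms on the right have total size $O(D)$. Consequently,
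$$\sum y_p+\sum|\gamma-1|+\sum|V_p\triangle G_p|=O(D).\tag{1}$$

*Step 3: the flux.* Define $\Phi(z)=\phi(z-p)\nabla g(z)$ on $V_p$. This field is continuous across cell edges because $\phi$ is radial. The integrand of Lemma III.2 is uniformly bounded, so
$$\Big|\int_{V_p}\operatorname{div}\Phi\Big|\le C\,|V_p\triangle G_p| .$$
The function $g$ is even about each wall. Therefore $\Phi$ has no flux through the walls, and for $p$ on a wall the integral over $V_p\cap S$ is half the integral over $V_p$. By (1) and the divergence theorem on $U$, the fluxes through the two zigzags differ by $O(D)$.

Let $f_t(x,y)=f(x-t,y)$, which is periodic under the hexagonal lattice. On the left zigzag, $\Phi$ has the same normal component as $f_t\nabla g-g\nabla f_t$. The latter field is divergence-free and tangent to the walls. Its flux may thus be computed on the line $x=t$, where it equals
$$\int_0^Hf_t\,\partial_xg\,dy=2\pi iHe^{2\pi it}.$$
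Likewise, the flux through the right zigzag is $2\pi iHe^{2\pi iu}$. ∎

### C. Seams

Put $\tau=1/(100m)$. A packing has a *seam* at $s$ if its points in the zone $|\xi-s|<\frac52$ can be matched bijectively to the points of $L_s$ in that zone, with matched points at distance at most $\tau$.

Packings can be *glued* at seams. Suppose $P$ has a seam at $s$ and $P'$ has one at $s'$. Keep the part $\xi<s+\frac12$ of $P$. Add the part $\xi>s'+\frac12$ of $P'$, translated horizontally by $s-s'+4\tau$.

The result is a packing. Indeed, lattice neighbors across the cut differ by a unit vector with horizontal component at least $\frac12$. The extra translation separates them by at least $2\tau$ along that vector, which offsets both matching errors. All other pairs across the cut are at distance at least $\sqrt3-6\tau>1$.

For $0<\zeta\le\frac1{20}$, let the *teeth* $T_\zeta$ be the set of points with $y<\zeta-\frac12$ that lie in none of the open discs centered at $(i/2,0)$, $i\in\mathbb Z$. The discs of $L_s$ avoid $T_\zeta$ exactly when $s\in\frac12\mathbb Z$.

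**Lemma III.4.** *Given $m$, $D_0$ and $\zeta$, every complete packing of deficit at most $D_0$ has a seam in every sufficiently long interval $I$. If its discs avoid $T_\zeta\cap\{x\in I\}$, the seam can be chosen in $\frac12\mathbb Z$.*

*Proof.* Otherwise, take counterexamples with $|I|\to\infty$. By (1), there are subintervals of length tending to infinity whose contribution to the left side of (1) tends to zero. Center them by translations in $\frac12\mathbb Z$, and pass to a locally convergent subsequence.

By (1), all gaps are uniformly bounded. In the limit, each wall thus carries a row of unit spacing, and every cell of the reflected set is a unit hexagon. The limit is therefore some $L_s$. Under the additional hypothesis its discs avoid $T_\zeta$, so $s\in\frac12\mathbb Z$. Late members of the subsequence have a seam at $s$, a contradiction. ∎

## IV. Lower and Upper Bounds on $\mathrm{MRB}^*$

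### A. Intrinsic Lower Bounds

We prove the lower bounds for unlabeled instances, so they also hold for labeled ones. The first uses point obstacles to confine the discs to a version of the dependency grid of [2].

**Proposition IV.1.** *For every sufficiently small $\varepsilon$, there are instances with arbitrarily many uniform discs, in workspaces with obstacles, that have slack $\varepsilon$ and $\mathrm{MRB}^*=\Omega(1/\varepsilon)$.*

*Proof.* Let $s=\lfloor(2\varepsilon)^{-1/2}\rfloor\ge4$ and $M=4s^2$. From the square $[-\frac12,M+\frac12]^2$, remove all points $(i+\frac12,j)$ and $(i,j+\frac12)$ with $i,j\in\mathbb Z$.

A disc can then be centered only at a vertex or a cell center of the unit grid on $[0,M]^2$. To see this, note that any other center is displaced from such a site by $(x,y)$ with $0<|x|+|y|\le\frac12$. By symmetry assume $x\ge|y|$. Then $(x-\frac12)^2+y^2<\frac14$, so the disc covers a removed point.

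Also remove the vertices whose coordinates are both divisible by $s$. At most $M^2-2M$ vertices remain, while there are $M^2$ cells. Take any number of disjoint copies of this workspace. Let the start consist of all $n$ remaining vertices, and let the goal consist of any $n$ cell centers. The slack is at least $2/M\ge\varepsilon$.

A *cluster* is a connected component of the union of the closed cells with occupied centers. Its *extent* is $p=u+v$ if it spans $u$ columns and $v$ rows. Its vertices outnumber its cells by at least $p+1$, and at most $(u/s+1)(v/s+1)$ of them were removed. None of its vertices can be occupied. A cluster of extent $p\le s^2$ therefore lowers the possible number of discs on the table, relative to $n$, by at least
$$p\Big(1-\frac1s-\frac p{4s^2}\Big)\ge\frac p2 .$$
These losses add over clusters. In particular, the goal has a cluster of extent above $s^2$.

One move merges at most four clusters. When a cluster first reaches extent $s^2/5$, all extents are thus at most $4s^2/5+2\le s^2$. At that moment at least $s^2/10$ discs are in buffers. ∎

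The results of Sec. III let us dispense with interior obstacles.

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\delta$ and every $\zeta\in(0,\frac1{20}]$, there are instances with arbitrarily many uniform discs in $\zeta$-rectangular workspaces, of density at most $\rho^*-\delta$, for which $\mathrm{MRB}^*\ge c/\delta$.*

*Proof.* Let $N(\ell)$ be the largest size of a packing in $[0,\ell]\times[0,H]$. The lattice and Oler's inequality give
$$-(m+1)\le N(\ell)-(m+1)\ell\le H+1.$$
Let $\mu$ be the limit superior of the middle expression as $\ell\to\infty$. Any packing in this rectangle with at least $(m+1)\ell-3m$ points can be completed by lattice columns on both sides, with deficit bounded in terms of $m$ alone. Lemma III.4 therefore applies to it.

*The instance.* Choose a large $\ell$ such that $N(\ell)\ge(m+1)\ell+\mu-\frac12$ and
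$$N(\ell')\le(m+1)\ell'+\mu+1\quad\text{for all }\ell'\ge\ell.\tag{2}$$
We may also assume that an optimal packing of length $\ell$ has a seam at least $2m$ from both ends. Cut it there and glue in $M$ lattice columns, where $M$ is large. This gives a packing $X$ in a rectangle of length $\ell_X=\ell+M+8\tau$, of size
$$n\ge(m+1)\ell_X+\mu-1.\tag{3}$$

Translate $X$ so that the inserted columns are columns $1,\dots,M$ of $L_0$. Let $Y$ be the mirror image of $X$ in the line $y=H/2$. Since $m$ is odd, the inserted part of $Y$ belongs to $L_{1/2}$.

Put $I=[2m,M-2m]$. To form $\mathcal W$, enlarge the rectangle by $\frac12$ on every side and remove $T_\zeta\cap\{x\in I\}$. This workspace is $\zeta$-rectangular. We take $X$ as the start and $Y$ as the goal.

*An invariant.* Let $P$ be an arrangement in $\mathcal W$ with at least $n-m$ discs. For large $M$, Lemma III.4 gives three seams of $P$ in $I\cap\frac12\mathbb Z$ with disjoint zones. Call a seam at $s\in I\cap\frac12\mathbb Z$ *even* or *odd* according to the parity of $2s$.

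Suppose $P$ has seams of opposite parity at $s<s'$. No point is within $\tau$ of both $L_0$ and $L_{1/2}$, so $s'-s>4$. Cut $P$ at both seams. The two outer parts can be glued into a rectangle of length $\ell_X-(s'-s)+4\tau\ge\ell$. By (2), together they contain at most
$$(m+1)(\ell_X-s'+s)+\mu+2$$
points.

Let the middle part have $n'$ points, and glue a lattice to each of its sides. The resulting complete packing has deficit $(m+1)(s'-s+8\tau)-n'$, and its shifts differ by $\frac12+8\tau$ modulo $1$. Lemma III.3 gives
$$n'\le(m+1)(s'-s)+1-c_1m$$
for an absolute constant $c_1\in(0,1]$. Adding the two bounds and using (3), we get $|P|\le n+4-c_1m$.

Every arrangement with more than $n+4-c_1m$ discs thus has a well-defined parity. Lifting or placing one disc leaves two of the three seams intact, so the parity cannot change while the count stays above this threshold. But $X$ is even and $Y$ is odd. Allowing for the disc in the gripper, every plan uses at least $c_1m-5$ buffers.

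*Density.* We have $|\mathcal W|\ge\ell_X(H+1-\zeta)$ and $H+1-\zeta\ge(m+1)\sqrt3/2+0.08$. For large $M$, the density is therefore at most $\rho^*-c_2/m$ for an absolute constant $c_2>0$. Take the largest odd $m\le c_2/\delta$. ∎

### B. Algorithmic Upper Bounds

We now allow any footprint, and implied constants may depend on $a$. The basic routine transforms an arrangement $X$ into an arrangement $Z$, possibly of a different size, by deleting and inserting single poses. A pose common to $X$ and $Z$ is treated as two colliding poses.

> **Algorithm 1:** SWEEP$(X,Z,w)$, for an integer $w\ge3$.
> 1. Cut the plane into horizontal bands of height $w$. Let $Z'$ consist of the poses of $Z$ centered at least $1$ from every band boundary. Choose the offset so that $|Z'|\ge(1-2/w)|Z|$, and put $\lambda=|Z'|/|X|$.
> 2. List the poses of $X$ and $Z'$ band by band, from left to right, and close the list into a cycle. Give weight $1$ to poses of $Z'$ and weight $-\lambda$ to poses of $X$.
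> 3. Read the cycle from a point at which all partial sums are nonnegative. Delete each pose of $X$ when it is read. Insert each pose of $Z'$ as soon as it has been read and is collision-free.
> 4. Insert $Z\setminus Z'$.

The offset in line 1 exists by averaging. The weights sum to zero, so line 3 can start just after a smallest partial sum.

**Lemma IV.1.** *Whenever SWEEP has made $j$ deletions, the current arrangement has at least $|X|+(\lambda-1)j-6w/a$ poses.*

*Proof.* At least $\lambda j$ poses of $Z'$ have been read. It suffices to bound the number still waiting after each round of insertions.

A waiting pose collides with an unread pose of $X$. The two lie in the same band, at horizontal distance less than $1$. Between them in the list is one of the two ends of the cyclic interval read so far. The footprints of all waiting poses therefore lie in two rectangles of size $3\times w$. They are disjoint, so there are at most $6w/a$ of them. ∎

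In particular, if $|X|=|Z|=M$, the choice $w=\lceil\sqrt M\rceil+2$ keeps at least $M-O(\sqrt M)$ poses throughout. We call this a *direct sweep*. It recovers the unlabeled upper bound of [2].

Objects *follow* a sweep in this way. When an occupied pose is deleted, its object moves to a vacant current pose, or to a buffer if there is none. When a pose is inserted, it is filled from a buffer if possible. With $n$ objects and $q$ current poses, $\max(0,n-q)$ buffers are in use. Each deletion causes at most two moves.

**Theorem IV.2.** *Consider identical objects in any workspace, with slack $\varepsilon$, and suppose $k$ objects are misplaced.*

*(i) There is a plan with $O(1/\varepsilon)$ running buffers. It has at most $k+O(\sqrt k/\varepsilon+1/\varepsilon^2)$ moves in the unlabeled setting and at most $2k+O(\sqrt k/\varepsilon+1/\varepsilon^2)$ moves in the labeled setting.*

*(ii) If the start and the goal can each be extended by $\lceil C/\varepsilon\rceil$ further poses, for a suitable $C=C(a)$, then no external buffer is needed.*

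*Proof.* Fix an arrangement $Z$ with $|Z|\ge n/(1-\varepsilon)$, and put $w=\lceil4/\varepsilon\rceil$. Sweeps toward $Z$ then have $|Z'|\ge(1+\varepsilon/2)n$.

(i) Let $h=\lceil C(\sqrt k+1/\varepsilon)\rceil$, where $C=C(a)$ is large. If $h>\varepsilon n/2$, then $n=O(1/\varepsilon^2)$. In that case, follow a direct sweep, and then correct the labels cycle by cycle with one buffer. This takes $O(1/\varepsilon)$ buffers and $O(1/\varepsilon^2)$ moves. From now on assume $h\le\varepsilon n/2$.

*Making room.* Follow SWEEP$(\mathcal A_1,Z,w)$ until there are $n+h$ current poses, and call this set $X^+$. Here $\lambda\ge1+\varepsilon/2$. By Lemma IV.1, this takes at most $6w/a$ buffers and $O(h/\varepsilon)$ moves. The objects now form an arrangement $\mathcal A_1'\subset X^+$.

Do the same from $\mathcal A_2$ to obtain $\mathcal A_2'\subset Y^+$. That plan will be executed last, in reverse. It remains to go from $\mathcal A_1'$ to $\mathcal A_2'$, which differ in $k'\le k+O(h/\varepsilon)$ objects.

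*Using the room.* Leave the other objects in place, and omit their poses from $X^+$ and $Y^+$. Each set retains $M=k'+h$ poses. We have $\sqrt M=O(h/\sqrt C)$, with an implied constant independent of $C$. For large $C$, a direct sweep between the two sets therefore keeps at least $k'+2$ poses.

Following this sweep takes no buffers and at most $M$ moves, and every move has at least two possible destinations. In the unlabeled setting, at most $h$ further moves within $Y^+$ reach $\mathcal A_2'$.

*Labels.* Draw an arc $o\to o'$ when $o$ is placed on the inserted pose that $\mathcal A_2'$ assigns to $o'$. An object placed on an inserted pose stays there for the rest of the sweep. As long as the arcs form disjoint paths, at most one destination would close a cycle, and we choose another. At the end, the first object of each path has a vacant goal. Moving the objects in path order reaches $\mathcal A_2'$ in at most $k'$ more moves.

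(ii) Let $b=\lceil C/\varepsilon\rceil$, and let $X^+$ and $Y^+$ be the given extensions. If $b\le\varepsilon n/2$, their sweeps toward $Z$ have $\lambda\ge1$ and keep at least $n+b-6w/a>n$ poses. Otherwise $n+b=O(b/\varepsilon)$, and a direct sweep from $X^+$ to $Y^+$ loses only $O(\sqrt{b/\varepsilon})<b$ poses.

In either case, both the start and the goal can be brought without buffers into one common arrangement of more than $n$ poses. With a vacant pose available, the objects can be permuted there at will. ∎

For discs on a wide rectangular table, $Z$ can be a piece of the hexagonal lattice, so the construction is explicit. Combining the two bounds gives the following.

**Theorem IV.3.** *Let $0<\zeta\le\frac1{20}$. Over all instances with uniform discs in $\zeta$-rectangular workspaces at density at most $\rho^*-\delta$, labeled or unlabeled, the largest value of $\mathrm{MRB}^*$ is $\Theta(1/\delta)$ as $\delta\to0$. The constants are absolute. The upper bound also holds for exact rectangles.*

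*Proof.* The lower bound is Theorem IV.1. For the upper bound, let the enclosing rectangle have height $p$ and length $q\ge p$.

If $p\le12/\delta$, put the whole workspace in the middle of one band of height $\lceil p\rceil+2$. The sweep from start to goal then has $\lambda=1$ and uses $O(1/\delta)$ buffers. One buffer suffices to correct the labels.

Otherwise, the hexagonal lattice shows that the capacity is at least
$$\tfrac2{\sqrt3}(p-3)(q-3)\ge\tfrac2{\sqrt3}\,pq\,(1-\delta/2),$$
while $n\le\frac2{\sqrt3}pq(1-\delta)$. The instance has slack $\delta/2$, and Theorem IV.2 applies. ∎

## V. Objects of Different Shapes and Sizes

When sizes vary, one large object may displace many small ones, so storage should be measured by its dimensions. We replace the external buffers by a square *tray*, on which objects may be placed in any collision-free way.

A convex object $o$ of diameter $d(o)$ is *$\alpha$-fat* if it contains a disc of diameter $\alpha d(o)$. Discs of arbitrary radii and boxes of bounded aspect ratio are examples.

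A single sweep is no longer enough, because the objects it removes may not fit the poses it creates. We instead rebuild the table at all size scales at once, keeping supply and demand balanced at each scale.

**Theorem V.1.** *For all $\alpha,\varepsilon\in(0,1)$ there is a number $C(\alpha,\varepsilon)$ with the following property. Let $\mathcal W$ be a square of side $L$. Take any finite set of labeled $\alpha$-fat convex objects of diameter at most $1$ that can be arranged in a square of side $(1-\varepsilon)L$. Then any two arrangements of them in $\mathcal W$ are joined by a plan that uses only $\mathcal W$ and a tray of side $C(\alpha,\varepsilon)$.*

*Proof.* We may assume that $L$ is large in terms of $\alpha$ and $\varepsilon$, since otherwise the tray can hold everything. In this proof, $O(\cdot)$ depends only on $\alpha$. Fatness gives $\sum d(o)^2=O(L^2)$.

Enlarge the arrangement in the smaller square by the factor $1+\varepsilon/2$, and center it in $\mathcal W$. It lies in an *inner square* of side $(1-\varepsilon/2)L$. Call the enlarged footprint of $o$ its *pocket*. By convexity, the pocket contains a copy of the $(\varepsilon\alpha d(o)/4)$-neighborhood of $o$. Fix a pose for each object in its pocket. We show how to reach this arrangement from $\mathcal A_1$. The same argument for $\mathcal A_2$, reversed, completes the plan.

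*Step 1: levels and types.* Let $K$ be a large integer and put $J=K^3$. For $j\in\{0,\dots,J-1\}$, set
$$s_0=K,\qquad s_i=K^{-2j-1-2J(i-1)}\quad(i\ge1).$$
Call $o$ *medium* if $s_i/K<d(o)\le Ks_i$ for some $i\ge1$. Different values of $j$ give disjoint sets of medium objects. We can thus choose $j$ so that they satisfy $\sum d(o)^2=O(L^2/K^3)$.

Every other object has a *level* $i\ge0$, defined by $Ks_{i+1}<d(o)\le s_i/K$. The ratios $s_i/s_{i+1}$ are at most $K^{2J}$, and convex subsets of a fixed disc form a totally bounded family in the Hausdorff metric. Hence each level splits into at most $T=T(\alpha,\varepsilon,K)$ *types*, such that each object fits the pocket of every object of its type.

*Step 2: tiles.* Take nested square grids of mesh $s_0,s_1,\dots$, with a common uniformly random shift. The level-$0$ *old tiles* are the cells of mesh $s_0$ that meet $\mathcal W$. For $i\ge1$, a cell of mesh $s_i$ is a level-$i$ old tile if, in $\mathcal A_1$:

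- it lies in an old tile of level $i-1$, called its parent;
- it contains an object of level at least $i$;
- it meets no object with $d(o)>s_i/K$.

Define *new tiles* in the same way from the inner square and the pockets, assigning each pocket the value $d(o)$ of its object. There are finitely many tiles.

A level-$i$ object is *regular* if it lies in a level-$i$ old tile and its pocket lies in a level-$i$ new tile. All other objects, including the medium ones, are *loose*. For an old tile $Q$, let $w(Q)$ be the sum of $d(o)^2$ over the loose objects that meet $Q$ and are not contained in a child of $Q$. We claim that some shift gives
$$\sum_Qw(Q)=O(L^2/K).\tag{4}$$

An object or its pocket crosses the grid of mesh $s_i$ with probability $O(d(o)/s_i)$. Over the indices $i$ with $d(o)\le s_i/K$, these probabilities sum to $O(1/K)$. At each such index the object meets at most four cells. The terms of (4) with $o\not\subset Q$ thus have expected total $O(L^2/K)$. Each loose object contributes at most one other term, so it remains to bound $\sum d(o)^2$ over loose objects.

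The medium objects contribute $O(L^2/K^3)$. The objects whose footprint or pocket crosses the grid of their own level contribute $O(L^2/K)$ in expectation.

For each remaining loose object, its footprint or pocket lies in a cell of some mesh $s_i$, $i\ge1$, that meets the boundary of a footprint or pocket with $d'>s_i/K$. Such a boundary meets cells of total area $O(d's_i+s_i^2)$. Summed over the indices with $d'>Ks_i$, this is $O(d'^2/K)$. A medium object has one further index, which contributes $O(K^2d'^2)$. The cells concerned therefore have total area $O(L^2/K)$, and fatness gives (4).

*Step 3: storage.* Loose objects will go into *bins*, which are squares of side $s_0$. An object receives a dyadic subsquare with side in $[d(o),2d(o))$. We obtain it by repeatedly quartering the smallest free square that is large enough. This leaves at most three free squares of each size below $s_0$. Thus $b$ bins accept any sequence of objects with $4\sum d(o)^2\le(b-1)s_0^2$.

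For large $L$, the level-$0$ cells inside $\mathcal W$ outnumber the level-$0$ new tiles by at least $\varepsilon L^2/(2s_0^2)$. By (4), we can fix $K=K(\alpha,\varepsilon)$ so that this surplus is at least
$$B=\Big\lceil4\sum_Qw(Q)/s_0^2\Big\rceil.$$

The level-$0$ cells inside $\mathcal W$ are the level-$0$ *slots*. A level-$i$ tile provides slots of level $i+1$, namely the cells of its children. A new tile also provides the pockets of the regular level-$i$ objects that it contains. These pockets are disjoint from its slots.

We regard tiles as movable. The contents of a tile can be transferred, one object at a time, to any vacant slot of the same level. Initially every old tile occupies its own cell, and no new tile is present. Old level-$0$ tiles that extend beyond $\mathcal W$ occupy no slot.

The tray supplies $R$ bins, and at each level $R$ spare slots and $R$ spare pockets of each type. Since the $s_i$ decrease geometrically, its size is bounded in terms of $R$, $T$ and $K$.

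*Step 4: events.* We perform the following events once each, in an order to be chosen.

- *Retire* an old tile $Q$ of level $i$. Put the loose objects counted by $w(Q)$ into bins, unless they are there already. Move its regular level-$i$ objects to vacant pockets of their types. Transfer the tiles in its slots to vacant slots elsewhere. Its own slot, if any, becomes vacant.
- *Open* a new tile, empty, in a vacant slot of its level.
- *Open* one of $B$ bins in a vacant level-$0$ slot.

Any object that crosses the boundary of an old tile is loose. It is counted by that tile and by its parent, if there is one. The object is therefore in a bin before the tile is transferred or its slot becomes vacant. It follows that vacant slots and pockets are free of objects.

Define the *credit* to start at $(R-1)s_0^2$, to rise by $s_0^2$ when a bin is opened, and to fall by $4w(Q)$ when $Q$ is retired. An order of events can be executed provided that the credit, the number of vacant slots of each level, and the number of vacant pockets of each type all stay nonnegative.

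The effect of an event on these quantities does not depend on the order. In particular, retiring a tile lowers the number of vacant slots at the next level by the number of slots it provided, whether or not they are occupied.

Over all events, each quantity has nonnegative total change. For level-$0$ slots and for the credit, this follows from the choice of $K$ and $B$. For deeper slots, the contribution of each tile cancels one from its parent. For pockets, every regular object supplies one and uses one.

*Step 5: scheduling.* Describe a level-$i$ event by a vector in $\mathbb R^{T+3}$. Its entries are the changes in vacant slots of levels $i$ and $i+1$, the changes in vacant pockets of each level-$i$ type, and the change in credit divided by $s_i^2$. By fatness and the bound on $s_i/s_{i+1}$, all entries are bounded in absolute value by some integer $\Gamma=\Gamma(\alpha,\varepsilon)$.

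Order the $N_i$ events of level $i$ by the Steinitz lemma, and schedule the $r$th at time $r/N_i$. Break ties between levels arbitrarily. At any time $\theta$, the accumulated vector of each level is within $(2T+7)\Gamma$ of $\theta$ times its total, in every coordinate.

Each slot or pocket count is affected by at most two levels. The errors in the credit sum to at most $(2T+7)\Gamma\sum s_i^2\le2(2T+7)\Gamma s_0^2$. With $R=4(2T+7)\Gamma$, all quantities therefore stay positive.

*Step 6: finishing.* Only new tiles and bins remain. Using a vacant slot, permute the level-$0$ tiles and bins until each new level-$0$ tile is in the cell that defined it. Do the same for the tiles of levels $1,2,\dots$ in turn.

Using a vacant pocket of each type, bring every regular object to its own pocket. Finally, move each loose object from its bin to its own pocket. That pocket is free, since the pockets are disjoint and no bin meets the inner square. ∎

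If the diameters are also bounded below, the tray holds a bounded number of objects. In that case $\mathrm{MRB}^*$ itself is bounded independently of $n$.

## VI. Conclusion and Discussion

With parking, a fixed amount of storage solves arbitrarily large instances in the settings above, provided that the table has some slack. For identical objects the worst-case requirement is $\Theta(1/\varepsilon)$, and a plan meeting it needs only a lower-order number of extra moves in large unlabeled instances.

Several questions remain. The tables of Theorem IV.1 are long, have width $\Theta(1/\delta)$, and need a positive tolerance $\zeta$. We have not proved that lower bound for exact rectangles or for large squares. The constant in Theorem V.1 is very large, and its true dependence on $\varepsilon$ is open. We also do not know whether fatness can be dropped from that theorem.
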